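\documentclass[aps,pre,onecolumn,10pt]{revtex4-2}

\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand*{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bth}{\bm{\theta}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Worst-case capacity of a quantum perceptron with phase-encoded inputs and weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum perceptron encodes its input and its weights in the phases of two $m$-dimensional states, and fires when their rescaled squared overlap reaches a threshold $\kappa$. Whether its capacity diverges for $\kappa\to0$ has been disputed on the basis of replica calculations with random inputs. Here I ask how many inputs can \emph{always} be made to fire, with no statistical assumption. For continuous phases, $\kappa\le 1/2$ and $m$ large, I prove that any $\alpha m$ phase-encoded inputs can be stored if $\alpha\le c/[\kappa\log^3(1/\kappa)]$, while some sets of $(2/\kappa+o(1))m$ binary inputs cannot. For vectors with entries of modulus one, this carries Ball's complex plank theorem from the sphere to the torus, up to constant and logarithmic factors. For binary inputs and weights restricted to the $q$-th roots of unity, the worst-case capacity is zero if $q=2$ and at least $c\kappa^{-1/3}$ for every $q\ge3$. In particular, given linearly many sign vectors, some vector of cube roots of unity has a scalar product at least of order $\sqrt m$ with each of them, a reverse form of Spencer's discrepancy theorem.
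\end{abstract}

\maketitle

\section{Introduction}

References~\cite{gratsea,pastore} discuss the Gardner volume of a quantum perceptron,
\begin{equation}
V=\int_{\bw}\,\prod_{\mu=1}^p\Theta\Bigl(\frac1m|\bx^\mu\cdot\bw|^2-\kappa\Bigr)\rho(\bw)\,,
\label{eq:vol}
\end{equation}
where $\bx^1,\dots,\bx^p$ are the inputs, $\bw$ is the vector of $m$ weights and $\Theta$ is the step function, with $\Theta(0)=1$. I say that the inputs can be stored when $V>0$. According to Gratsea, Kasper and Lewenstein~\cite{gratsea}, the critical load $\alpha=p/m$ stays finite for $\kappa\to0$. Pastore~\cite{pastore} traces this conclusion to uncontrolled approximations and finds a divergence instead. His argument uses the replica method for real spherical weights, together with Gaussian universality for inputs with independent entries. Rigorous formulas for perceptron free energies are now available~\cite{openai,chen}, again for random inputs.

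In this paper I show that the divergence does not depend on the inputs being random, provided the weights take at least three phases. I use the weights that the device actually prepares. Its circuits produce uniform superpositions with adjustable phases: signs in the original proposal~\cite{tacchino}, arbitrary phases in its extension~\cite{mangini}. Accordingly, $\rho$ is the uniform measure on $\mathcal A^m$, where the alphabet $\mathcal A$ is the unit circle $\T$ or the set $\T_q$ of $q$-th roots of unity. Inputs are \emph{phase-encoded} if they belong to $\T^m$, and \emph{binary} if they belong to $\{\pm1\}^m$. The scalar product is $\bx\cdot\bw=\sum_kx_kw_k$, since a complex conjugation can be absorbed in the inputs.

Throughout, $c$, $C$ and $m_0$ are positive absolute constants that may change from line to line, numbered constants are fixed once chosen, and
\begin{equation}
\alpha=p/m\,,\qquad L=\log(e+\alpha)\,.
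\end{equation}
The two main results are the following.

\begin{theorem}\label{thm:torus}
Let $m\ge m_0$ and $1\le p\le m^{3/2}$. For any $\bx^1,\dots,\bx^p\in\T^m$ there is $\bw\in\T^m$ such that
\begin{equation}
\frac1m|\bx^\mu\cdot\bw|^2>\frac{c}{\alpha L^3}\,,\qquad\mu=1,\dots,p\,.
\label{eq:main}
\end{equation}
If $q\ge C(1+\sqrt\alpha\,L^2)$, one can take $\bw\in\T_q^m$.
\end{theorem}

\begin{theorem}\label{thm:three}
Let $q\ge3$, $m\ge m_0$, $1/m\le\kappa\le1$ and $\alpha\le c\kappa^{-1/3}$. For any $\bx^1,\dots,\bx^p\in\{\pm1\}^m$ there is $\bw\in\T_q^m$ such that $|\bx^\mu\cdot\bw|^2/m\ge\kappa$ for all $\mu$.
\end{theorem}

To read them as statements on the capacity, let $p_*$ be the largest $p$ such that \emph{every} set of $p$ binary inputs can be stored. Define the worst-case capacity as $\alpha_*(\kappa;\mathcal A)=\liminf_{m\to\infty}p_*/m$. For fixed $0<\kappa\le1/2$, the picture is:
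\begin{itemize}
\item With two phases, $\alpha_*(\kappa;\T_2)=0$ (see section~\ref{sec:obstructions}).
\item With continuous phases the capacity diverges, and its exponent is exactly one (see sections~\ref{sec:obstructions} and~\ref{sec:torus}):
\begin{equation}
\frac{c}{\kappa\log^3(1/\kappa)}\le\alpha_*(\kappa;\T)\le\frac2\kappa\,.
\label{eq:capacity}
\end{equation}
The lower bound holds for all phase-encoded inputs.
\item Three phases are enough for a divergence: $c\kappa^{-1/3}\le\alpha_*(\kappa;\T_q)\le2/\kappa$ for every $q\ge3$ (see section~\ref{sec:three}).
\item With continuous phases, random binary inputs do better than the worst ones by at most a power of $\log(1/\kappa)$ (see section~\ref{sec:random}).
\end{itemize}

The closest earlier result is Ball's complex plank theorem~\cite{ballcomplex}, simplified in~\cite{ortega} and extended in~\cite{gkp}. In the present notation, it says that any inputs of norm $\sqrt m$ can be made to fire at $\kappa=1/\alpha$ by a vector on the \emph{complex sphere} $|\bw|^2=m$. The proofs in~\cite{ortega,gkp} maximize the product of the overlaps and apply the maximum principle along a complex line. I take from them the idea of maximizing this product. However, the torus $\T^m$ has no complex tangent direction, and for general inputs the statement is false on it. For example, given the inputs $\sqrt{m/2}\,(1,e^{2\pi i\mu/p},0,\dots,0)$, no choice of phases achieves $\kappa>\pi^2/(2p^2)$. The real plank theorems~\cite{bang,ballreal} do handle bounded weights, but they only reach $p$ of order $\sqrt{m/\kappa}$, that is, zero capacity.

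More is known for special inputs. For $m$ orthogonal inputs, there are phases making all the overlaps equal in modulus~\cite{idel}. Nazarov's solution of the coefficient problem~\cite{nazarov} gives bounded weights for systems satisfying Bessel's inequality. Fourier inputs lead to the problem of flat polynomials~\cite{beck,bbmst}. For arbitrary inputs, Spencer's theorem~\cite{spencer} and the recent work on its complex versions~\cite{kobos,guillen} bound the overlaps from \emph{above}. I am not aware of an earlier lower bound of order $\sqrt m$, for weights of modulus one, that holds for all binary inputs at every fixed load. Notice that such a bound cannot be obtained by simply rounding a solution with free moduli: the rounding guarantee is of order $\sqrt m$, which at large load exceeds the available margin $\sqrt{m/\alpha}$.

In what follows, $|\bv|$ is the Euclidean norm, $\|\bv\|_\infty$ is the largest modulus of an entry, and $\bu\bv$ is the entrywise product. Spencer's theorem will be used in the following form~\cite{spencer,lsv}. If $M$ is a real $n'\times n$ matrix with entries in $[-1,1]$ and $\bb\in[-1,1]^n$, there is $\bm\varepsilon\in\{\pm1\}^n$ with
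\begin{equation}
\|M(\bm\varepsilon-\bb)\|_\infty\le C\min\Bigl\{\sqrt{n'},\,\sqrt{n\log(e+n'/n)}\Bigr\}\,.
\label{eq:spencer}
\end{equation}

\section{Two sets of inputs that cannot be stored\label{sec:obstructions}}

Fix an integer $1\le d\le m$, and call grid points the number $m$ and the multiples of $d$ in $[0,m]$. For grid points $a\le b$, let $\bx^{a,b}$ be the binary input equal to $-1$ on the indices $a<k\le b$ and to $+1$ elsewhere.

For $\bw\in\{\pm1\}^m$, the numbers $\bx^{0,b}\cdot\bw$ go from $\sum_kw_k$ to its opposite in steps of size at most $2d$. One of them therefore has modulus at most $d$. This is Knuth's balancing construction~\cite{knuth,abco}. Taking the largest $d<\sqrt{\kappa m}$ gives $O(\sqrt{m/\kappa})$ inputs that cannot be stored, so $\alpha_*(\kappa;\T_2)=0$.

For $\bw\in\T^m$, one cut is replaced by two. The Hobby--Rice theorem~\cite{hobby} states that, given $n$ integrable real functions on an interval, some $\pm1$-valued function with at most $n$ sign changes is orthogonal to all of them. Apply it to the real and imaginary parts of $t\mapsto w_{\lceil t\rceil}$ on $(0,m]$, and move each sign change to the nearest grid point. Each move changes the integral by at most $d$, so $|\bx^{a,b}\cdot\bw|\le2d$ for some $a\le b$. With the largest $d<\sqrt{\kappa m}/2$, the number of pairs $a\le b$ is $(2/\kappa+o(1))m$. Hence $\alpha_*(\kappa;\mathcal A)\le2/\kappa$ for all the alphabets considered here.

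\section{Continuous phases\label{sec:torus}}

This section proves Theorem~\ref{thm:torus}. The first step shows that, near most points of the torus, the inputs can hardly distinguish a change in the moduli of the weights from a suitable change in their phases. This supplies an approximate substitute for the missing complex directions. The remaining steps show that the error of the approximation can be absorbed at a maximum of the product of the overlaps.

\subsection{Regular points}

Let $K$ be the convex hull of the $4p$ vectors $\pm\bx^\mu$, $\pm i\bx^\mu$. I call $\bw\in\T^m$ \emph{regular} if there is a set of indices $I$, with $|I|\ge m/2$, such that
\begin{equation}
\sum_{k\in I}|y_k|\le C_1\sum_{k\in I}|\im(y_kw_k)|+C_1\sqrt{mL}\qquad\text{for all }\by\in K\,.
\label{eq:regular}
\end{equation}

\begin{lemma}\label{lem:dual}
Let $\bw$ be regular. For each real vector $\bth$ supported in $I$ there is a real vector $\bth'$ supported in $I$ such that
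\begin{equation}
\|\bth'\|_\infty\le C_1\|\bth\|_\infty\,,\qquad
\max_\mu\bigl|\bx^\mu\cdot[\bw(\bth+i\bth')]\bigr|\le2C_1\sqrt{mL}\,\|\bth\|_\infty\,.
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
Assume $\|\bth\|_\infty=1$ and let $\bth'$ range over $[-C_1,C_1]^I$. By the minimax theorem and Eq.~\eqref{eq:regular},
\[
\min_{\bth'}\max_{\by\in K}\re\sum_{k\in I}y_kw_k(\theta_k+i\theta_k')
=\max_{\by\in K}\sum_{k\in I}\bigl[\theta_k\re(y_kw_k)-C_1|\im(y_kw_k)|\bigr]\le C_1\sqrt{mL}\,.
\]
The choices $\by=\pm\bx^\mu,\pm i\bx^\mu$ bound the real and imaginary parts of the scalar product in~\eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:generic}
There are absolute constants $C_1$ and $c_1>0$ with the following property. For any phase-encoded inputs, the set of $\bw^0\in\T^m$ lying within distance $\sqrt{c_1m}$ of a non-regular point has uniform measure at most $4^{-m}$.
\end{lemma}

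\begin{proof}
The idea is that many phases of a non-regular point can be predicted from a short description. Fix $\tau\in(0,1/5)$ so small that $16e^2(5\tau)^{1/3}\le1$, and then a large constant $D\ge e$. Set $C_1=\max(54/\tau,9D)$ and, for integers $j\ge0$,
\begin{equation}
h_j=4^jD\sqrt{L/m}\,,\qquad\nu_j=8^{-j}m\,,\qquad n_j=\Bigl\lceil\frac{16(j+1)}{\tau^2h_j^2}\Bigr\rceil\,.
\end{equation}

\emph{Counting the descriptions.} A \emph{word} is a pair $(j,\by')$, where $h_j\le1$ and $\by'$ is an average of $n_j$ of the vectors $\pm\bx^\mu,\pm i\bx^\mu$, with repetitions allowed. Its \emph{length} is $\nu_j$. The logarithm of the number of words with a given $j$ is at most
\[
\log\binom{4p+n_j}{n_j}\le\frac{17(j+1)m}{\tau^2D^2L\,16^j}\log\bigl(e+e\alpha D^2L\,16^j\bigr)
\le\frac{C\log D}{\tau^2D^2}\,\frac{(j+1)^2}{2^j}\,\nu_j\le\frac{\nu_j}2\,,
\]
if $D$ is large enough. Moreover, $h_j\le1$ implies $8^j\le m^{3/4}D^{-3/2}$, hence $\nu_j\ge D$. The sum of $e^{-\text{length}}$ over all words is then at most $\sum_{n\ge0}e^{-8^nD/2}\le1/2$, again for $D$ large. The sum of $e^{-\text{total length}}$ over all finite sequences of words is at most $2$. So there are at most $2e^{2m}$ sequences of total length at most $2m$.

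\emph{From a violation to a word.} Suppose that Eq.~\eqref{eq:regular} fails for $\bw$, a set $I$ and a vector $\by\in K$. Let
\[
N_j=\#\{k\in I:|y_k|\ge h_j\}\,,\qquad N_j'=\#\{k\in I:|\im(y_kw_k)|\ge\tau h_j\}\,.
\]
These numbers satisfy
\[
\sum_{k\in I}|y_k|\le mh_0+4\sum_jh_jN_j\,,\qquad
\sum_jh_jN_j'\le\frac4{3\tau}\sum_{k\in I}|\im(y_kw_k)|\,,
\]
and $\sum_jh_j\nu_j=2mh_0$. If $N_j\le10N_j'+\nu_j$ held for all $j$, Eq.~\eqref{eq:regular} would follow. Hence there is $j$ with
\begin{equation}
N_j>10N_j'+\nu_j\,,
\label{eq:level}
\end{equation}
and $h_j\le1$ because $N_j>0$.

Following Maurey's sampling method~\cite{maurey}, write $\by$ as the mean of a random element of $\{\pm\bx^\mu,\pm i\bx^\mu\}$, and let $\by'$ be the average of $n_j$ independent copies. By Hoeffding's inequality,
\[
\Prob(|y_k'-y_k|\ge\tau h_j)\le4e^{-n_j\tau^2h_j^2/4}\le8^{-j}/10\,.
\]
Thus there is a word $(j,\by')$ for which $|y_k'-y_k|<\tau h_j$ except on at most $\nu_j/10$ indices. The set
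\[
S=\{k\in I:|y_k'|\ge h_j/2\}
\]
depends only on $I$ and on the word. By Eq.~\eqref{eq:level}, $|S|\ge0.9N_j>0.9\nu_j$. Except for at most $N_j'+\nu_j/10\le|S|/9$ indices, every $k\in S$ satisfies
\begin{equation}
|\im(y_k'w_k)|\le2\tau h_j\le4\tau|y_k'|\,.
\label{eq:aligned}
\end{equation}

\emph{Iteration.} Let $\bw$ be non-regular, and start from $I=\{1,\dots,m\}$. As long as $|I|\ge m/2$, Eq.~\eqref{eq:regular} fails, so one can find a word and remove its set $S$ from $I$. The removed sets are disjoint, their union $U$ has more than $m/2$ elements, and the words used have total length at most $2m$. The sequence of words alone determines $U$ and the phases $u_k=y_k'/|y_k'|$, $k\in U$, where $\by'$ comes from the word that removed $k$. By Eq.~\eqref{eq:aligned}, $|\im(u_kw_k)|\le4\tau$ for at least $4m/9$ indices.

Take $c_1=\tau^2/9$. If $|\bw-\bw^0|^2\le c_1m$, then $|w_k-w_k^0|>\tau$ for at most $m/9$ indices. Hence $|\im(u_kw^0_k)|\le5\tau$ for at least $m/3$ indices. For a fixed sequence of words and uniform $\bw^0$, this event has probability at most $2^m(5\tau)^{m/3}$. A union bound over the sequences gives $2e^{2m}2^m(5\tau)^{m/3}\le4^{-m}$.
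\end{proof}

\subsection{Choice of the weights}

The Poisson law at a point $u$ of the open unit disk has density $(1-|u|^2)/|\zeta-u|^2$ with respect to the uniform measure on $\T$. Its mean is $u$, and its density lies between $(1-|u|)/(1+|u|)$ and the inverse of this number. I say that $\bW$ has the Poisson law at $\bu$ if its entries are independent and $W_k$ has the Poisson law at $u_k$. Subharmonicity in each variable gives
\begin{equation}
\E\log|\bx\cdot\bW|\ge\log|\bx\cdot\bu|\,.
\label{eq:poisson}
\end{equation}

Let $F(\bu)=\sum_\mu\log|\bx^\mu\cdot\bu|$, and let $F^*=F(\bw^*)$ be its maximum on $\T^m$. Draw $\bw^0$ from the Poisson law at $\bw^*/2$. By Eq.~\eqref{eq:poisson}, $\E[F^*-F(\bw^0)]\le p\log2$, so $F(\bw^0)\ge F^*-2p$ with probability greater than $1/2$. The density of $\bw^0$ is at most $3^m$, so the set in Lemma~\ref{lem:generic} has probability at most $(3/4)^m$. I can therefore fix $\bw^0$ outside that set, with $F(\bw^0)\ge F^*-2p$.

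The weight vector $\bw$ is defined as a maximizer on $\T^m$ of
\begin{equation}
G(\bu)=F(\bu)+\lambda\re\bigl(\overline{\bw^0}\cdot\bu\bigr)\,,\qquad\lambda=4\alpha/c_1\,.
\end{equation}
On the torus the last term equals $\lambda m-\lambda|\bu-\bw^0|^2/2$. Thus $G(\bw)\ge G(\bw^0)$ gives $|\bw-\bw^0|^2\le4p/\lambda=c_1m$, and \emph{$\bw$ is regular}. From now on $I$ denotes a set as in Eq.~\eqref{eq:regular}, and $z_\mu=\bx^\mu\cdot\bw$. All these overlaps are nonzero, and I relabel the inputs so that $|z_1|\le\dots\le|z_p|$.

By Eq.~\eqref{eq:poisson} and the continuity of $e^G$, the point $\bw$ also maximizes $G$ on the whole polydisk $\|\bu\|_\infty\le1$. For $0<t\le1$, homogeneity gives $G(t\bw)\ge G(\bw)-(p+\lambda m)\log(1/t)$. Now let $\bW$ be any random point of the polydisk with mean $t\bw$. Since $\E\,G(\bW)\le G(\bw)$ and the second term of $G$ is linear,
\begin{equation}
\sum_{\mu=1}^p\E\log\frac{|\bx^\mu\cdot\bW|}{t|z_\mu|}=\E\,G(\bW)-G(t\bw)\le Cp\log\frac1t\,.
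\label{eq:test}
\end{equation}
I will use this inequality with two different choices of $\bW$.

\subsection{Number of small overlaps}

\begin{lemma}\label{lem:density}
For all $r\ge m^{1/8}$, one has $\#\{\mu:|z_\mu|\le r\}\le C_2\alpha r^2$, with $C_2$ an absolute constant.
\end{lemma}

\begin{proof}
Let $m^{-3/4}\le\delta\le1/2$, and let $\bW$ have the Poisson law at $(1-\delta)\bw$. I claim that
\begin{equation}
\E\log|\bx^\mu\cdot\bW|\ge\tfrac12\log(\delta m)-C\,.
\label{eq:spread}
\end{equation}
The density of $W_k$ lies between $\delta/2$ and $2/\delta$. So $W_k$ can be generated by drawing it uniformly with probability $\delta/2$, and otherwise from a law with density at most $3/\delta$. Let $n$ be the number of entries drawn uniformly, a binomial variable of mean $\delta m/2$.

If $n\ge1$, condition on which entries these are and on the values of the others. Then $\bx^\mu\cdot\bW=b+Z_n$, with $b$ fixed and $Z_n$ a sum of $n$ independent uniform phases. Rotation invariance and Jensen's formula give $\E\log|b+Z_n|\ge\E\log|Z_n|$. The logarithmic Khinchin inequality~\cite{ullrich} states that $\E\log|Z_n|\ge\frac12\log n-C$.

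If $n=0$, integrate over a single entry. The negative part of $\log|b+\zeta|$ has a bounded integral over $\zeta\in\T$, uniformly in $b$, so the conditional expectation is at least $-C/\delta\ge-Cm$. Finally, $\Prob(n=0)\le e^{-m^{1/4}/2}$ and $\Prob(n<\delta m/4)\le e^{-\delta m/16}$. Averaging over $n$ proves Eq.~\eqref{eq:spread}.

Now take $\delta=C'r^2/m$, with $C'\ge1$ so large that the right-hand side of~\eqref{eq:spread} is at least $1+\log r$. If $\delta>1/2$, the lemma is trivial because $p\le2C'\alpha r^2$. Otherwise, apply Eq.~\eqref{eq:test} with $t=1-\delta$. All the terms on the left are non-negative by Eq.~\eqref{eq:poisson}, and those with $|z_\mu|\le r$ are at least $1$. Their number is thus at most $Cp\delta$.
\end{proof}

\subsection{Smallest overlap}

Lemma~\ref{lem:density} still allows an extensive number of violated constraints. To exclude all of them, I bound a stronger quantity than $1/|z_1|$. For a real vector $\bth\ne0$ supported in $I$, let
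\begin{equation}
a_\mu(\bth)=\frac{\bx^\mu\cdot(\bw\bth)}{z_\mu}\,,\qquad
T=\sup_{\bth}\frac{\#\{\mu:|a_\mu(\bth)|\ge1\}}{\|\bth\|_\infty^2}\,.
\label{eq:T}
\end{equation}
The number $T$ measures how many overlaps can be changed by their own size with a small change of the phases. It is finite, because $|a_\mu(\bth)|\ge1$ requires $\|\bth\|_\infty\ge|z_1|/m$.

The definition has two immediate consequences. First, by rescaling $\bth$,
\begin{equation}
\text{the $j$-th largest of the numbers }|a_\mu(\bth)|\text{ is at most }\|\bth\|_\infty\sqrt{T/j}\,.
\label{eq:weak}
\end{equation}
Second, one of the sums $\sum_{k\in I}|\re(x^1_kw_k)|$ and $\sum_{k\in I}|\im(x^1_kw_k)|$ is at least $m/4$. Let $\bth$ be the corresponding vector of signs, multiplied by $4|z_1|/m$. Then $|a_1(\bth)|\ge1$, so
\begin{equation}
|z_1|\ge\frac{m}{4\sqrt T}\,.
\label{eq:z1}
\end{equation}
Therefore Eq.~\eqref{eq:main} will follow from the bound $T\le CpL^3$.

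To prove this bound I need an inequality for averages over ellipses. For $A,B\in\mathbb C$,
\begin{equation}
\int_0^{2\pi}\frac{\diff\phi}{2\pi}\log\bigl|1+Ae^{i\phi}+Be^{-i\phi}\bigr|\ge\max\bigl\{\log|A|,\,\log|B|,\,-4|AB|\bigr\}\,.
\label{eq:ellipse}
\end{equation}
Indeed, the two roots of $\chi^2-\chi+AB=0$ sum to one, so one of them has $|\chi|\ge1/2$. With this root,
\[
1+Ae^{i\phi}+Be^{-i\phi}=\chi\,(1+Ae^{i\phi}/\chi)(1+Be^{-i\phi}/\chi)\,.
\]
By Jensen's formula the integral equals $\log|\chi|+\log^+|A/\chi|+\log^+|B/\chi|$, where $\log^+=\max(\log,0)$. This is at least $\log|A|$, $\log|B|$ and $\log|\chi|$. Finally, $1/\chi=1+AB/\chi^2$ gives $\log|\chi|\ge-4|AB|$.

Choose $\bth$, with $\sigma=\|\bth\|_\infty>0$, such that $|a_\mu(\bth)|\ge1$ for at least $T\sigma^2/2$ inputs. Let $\bth'$ be given by Lemma~\ref{lem:dual}. For $\phi$ uniform in $[0,2\pi]$, define
\begin{equation}
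W_k=t\,w_k\bigl[1+4i(\theta_k\cos\phi+\theta_k'\sin\phi)\bigr]\,,\qquad
t=\bigl[1+16(1+C_1)^2\sigma^2\bigr]^{-1/2}\,.
\end{equation}
This random point lies in the polydisk and has mean $t\bw$, with $\log(1/t)\le C\sigma^2$. Its overlaps are
\[
\frac{\bx^\mu\cdot\bW}{tz_\mu}=1+A_\mu e^{i\phi}+B_\mu e^{-i\phi}\,,\qquad
A_\mu=2i\bigl[a_\mu(\bth)-ia_\mu(\bth')\bigr]\,,\quad
B_\mu=2i\bigl[a_\mu(\bth)+ia_\mu(\bth')\bigr]\,.
\]
Since $A_\mu+B_\mu=4ia_\mu(\bth)$, the condition $|a_\mu(\bth)|\ge1$ forces $\max(|A_\mu|,|B_\mu|)\ge2$. Equations~\eqref{eq:test} and~\eqref{eq:ellipse} then give
\begin{equation}
\frac{\log2}{2}\,T\sigma^2\le Cp\sigma^2+4\sum_\mu|A_\mu B_\mu|\,.
\label{eq:balance}
\end{equation}
The last sum would vanish for an exact complex direction. Here, Eq.~\eqref{eq:dual} gives $|B_\mu|\le4C_1\sigma\sqrt{mL}/|z_\mu|$. Applying Eq.~\eqref{eq:weak} and the rearrangement inequality separately to $\bth$ and $\bth'$,
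\begin{equation}
\sum_\mu|A_\mu B_\mu|\le C\sigma^2\sqrt{TmL}\,\sum_{j=1}^p\frac1{\sqrt j\,|z_j|}\,.
\label{eq:cross}
\end{equation}

Split the sum at $j_0=\eta m/L$, with $\eta\in(0,1)$ an absolute constant chosen below. By Eq.~\eqref{eq:z1}, the terms with $j\le j_0$ add up to at most $8\sqrt{j_0T}/m$. For the others I use Lemma~\ref{lem:density}. As $\alpha\le\sqrt m$, at most $C_2m^{3/4}$ overlaps have modulus below $m^{1/8}$, and this is less than $j_0$ once $m$ exceeds a constant depending on $\eta$. So for $j>j_0$ the lemma applies with $r=|z_j|$, and gives $|z_j|^2\ge j/(C_2\alpha)$. These terms add up to at most
\[
\sqrt{C_2\alpha}\sum_{j_0<j\le p}\frac1j\le\sqrt{C_2\alpha}\,\Bigl(1+\log^+\frac{\alpha L}\eta\Bigr)\le C_\eta\sqrt\alpha\,L\,.
\]
Inserting the two bounds in Eqs.~\eqref{eq:cross} and~\eqref{eq:balance}, and dividing by $\sigma^2$, I obtain
\begin{equation}
T\le Cp+C\sqrt\eta\,T+C_\eta\sqrt{TpL^3}\,,
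\end{equation}
where $C$ does not depend on $\eta$. Choose $\eta$ with $C\sqrt\eta\le1/2$. Since $T$ is finite, it follows that $T\le CpL^3$. This proves the first part of Theorem~\ref{thm:torus}.

Equation~\eqref{eq:main} is strict, so it holds in a neighborhood of $\bw$, and $V>0$ whenever $\kappa\alpha L^3\le c$. This is the lower bound in Eq.~\eqref{eq:capacity}.

\subsection{Rounding to roots of unity}

Let $q\ge6$. Rotate so that $w_k$ has argument in $[-\pi/q,\pi/q]$ and the four nearest roots have arguments $\pm\pi/q,\pm3\pi/q$. The point $\cos(\pi/q)\,w_k$ belongs to the regular $q$-gon, and its real part is at least $\cos^2(\pi/q)\ge\cos(3\pi/q)$. So it lies in the trapezoid spanned by these four roots, which has diameter at most $6\pi/q$, and hence on a segment joining the two parallel sides.

Round all the entries to an endpoint of their segment, and then to an endpoint of the side reached. Each time, use Eq.~\eqref{eq:spencer} for the $2p$ real and imaginary parts of the overlaps. The result is a vector in $\T_q^m$ whose overlaps differ from $\cos(\pi/q)\,z_\mu$ by at most $C\sqrt{mL}/q$. For $q\ge C(1+\sqrt\alpha\,L^2)$ this error is less than $|z_1|/4$, and Eq.~\eqref{eq:main} holds with a smaller $c$. The proof of Theorem~\ref{thm:torus} is complete.

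\section{Three phases\label{sec:three}}

For fixed $q$ and large load, the rounding error just obtained exceeds the margin, so Theorem~\ref{thm:three} needs another argument. For binary inputs, the real and imaginary parts of the overlaps can be fixed one after the other. I choose the real parts so that the constraints they leave unsatisfied are few and not too aligned with each other. The imaginary parts then take care of all the remaining ones.

For each $q\ge3$, the set $\T_q$ contains a root $e^{i\gamma}$ with $\pi/3\le\gamma\le2\pi/3$. I use only the weights $1$ and $e^{\pm i\gamma}$, written as
\begin{equation}
w_k=1-(1-\cos\gamma)s_k+i\,s_k\varepsilon_k\sin\gamma\,,\qquad s_k\in\{0,1\}\,,\quad\varepsilon_k=\pm1\,.
\end{equation}
Both $1-\cos\gamma$ and $\sin\gamma$ are at least $1/2$. Set $h_\mu=\sum_kx_k^\mu/(1-\cos\gamma)$ and $r=2\sqrt{\kappa m}$, so that $2\le r\le2\sqrt m$. It is enough to ensure that, for each $\mu$,
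\begin{equation}
|\bx^\mu\cdot\bs-h_\mu|\ge r\qquad\text{or}\qquad|\bx^\mu\cdot(\bs\bm\varepsilon)|\ge r\,.
\label{eq:or}
\end{equation}

\subsection{Mean of the real parts}

The $s_k$ will be independent, with means $1/2+u_k/4$ for a suitable $\bu\in[-1,1]^m$. Define
\begin{equation}
\xi_\mu(\bu)=\frac1{\sqrt m}\Bigl[\sum_kx_k^\mu\Bigl(\frac12+\frac{u_k}4\Bigr)-h_\mu\Bigr]\,.
\end{equation}

\begin{lemma}\label{lem:real}
There are $\bu\in[-1,1]^m$ and a set $I$, with $|I|\ge m/2$, such that every real vector $\bv$ supported in $I$ satisfies
\begin{equation}
\sum_{\mu=1}^p\frac{|\bx^\mu\cdot\bv|}{1+\xi_\mu(\bu)^2}\le Cp\sqrt m\,\|\bv\|_\infty\,.
\label{eq:l1}
\end{equation}
\end{lemma}

\begin{proof}
I use twice Chebyshev's bound on the growth of a polynomial $g$ of degree at most $n$:
\begin{equation}
|g(t)|\le(4t)^n\max_{[-1/2,1/2]}|g|\qquad\text{for real }t\ge1/2\,.
\label{eq:cheb}
\end{equation}
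It also holds for complex coefficients, as one sees by multiplying $g$ by a phase and taking the real part.

Let $H(\bu)=\sum_\mu\log|\xi_\mu(\bu)+i|$, and let $\bu$ maximize $H(\bu)-16\alpha|\bu|^2$ on $[-1,1]^m$. Equation~\eqref{eq:cheb}, applied to $t\mapsto\prod_\mu[\xi_\mu(t\bu)+i]$, gives $t_0\in[-1/2,1/2]$ with $H(\bu)\le H(t_0\bu)+p\log4$. Comparing $\bu$ with $t_0\bu$ yields $12\alpha|\bu|^2\le p\log4$, so $|\bu|^2\le m/8$. Hence $I=\{k:|u_k|\le1/2\}$ has at least $m/2$ elements.

Let $\bv$ be supported in $I$ with $\|\bv\|_\infty\le1$, and put
\[
\zeta_\mu=\frac{\bx^\mu\cdot\bv}{4\sqrt m\,[\xi_\mu(\bu)+i]}\,,\qquad g(t)=\prod_\mu(1-t^2\zeta_\mu^2)\,.
\]
For $|t|\le1/2$ the points $\bu\pm t\bv$ are in the cube, and the maximality of $\bu$ gives
\[
\log|g(t)|=H(\bu+t\bv)+H(\bu-t\bv)-2H(\bu)\le32pt^2\,.
\]
For $t\ge1/2$, Eq.~\eqref{eq:cheb} then gives $\log|g(t)|\le8p+2p\log(4t)$. Each $\zeta_\mu$ is either zero or non-real. The identity $\int_0^\infty\log(1+a^2t^2)\,t^{-2}\diff t=\pi a$, valid for $\re a>0$, therefore implies
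\[
\pi\sum_\mu|\im\zeta_\mu|=\int_0^\infty\frac{\log|g(t)|}{t^2}\diff t\le Cp\,.
\]
Since $|\im\zeta_\mu|=|\bx^\mu\cdot\bv|/[4\sqrt m\,(1+\xi_\mu(\bu)^2)]$, this is Eq.~\eqref{eq:l1}.
\end{proof}

\subsection{Constraints left by the real parts}

Fix $\bu$ and $I$ as in Lemma~\ref{lem:real}, write $\xi_\mu=\xi_\mu(\bu)$, and draw $\bs$ as described above. Let $\mathcal B$ be the set of $\mu$ for which the first condition in~\eqref{eq:or} fails. Then
\begin{equation}
\Prob(\mu\in\mathcal B)\le\frac{C\sqrt\kappa}{(1+\xi_\mu^2)^2}\,.
\label{eq:strip}
\end{equation}
To see this, split the indices into two halves and write $\bx^\mu\cdot\bs-h_\mu=\sqrt m\,\xi_\mu+Y_1+Y_2$, with $Y_1,Y_2$ independent and centered. Each $s_k$ has variance at least $3/16$. By the Berry--Esseen theorem, either $Y_1$ or $Y_2$ falls in a given interval of length $2r$ with probability at most $C(r+1)/\sqrt m\le C\sqrt\kappa$. This settles the case $|\xi_\mu|\le4$.

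If $|\xi_\mu|>4$, the event $\mu\in\mathcal B$ forces one of the two variables to have modulus at least $\sqrt m\,|\xi_\mu|/4$. This has probability at most $C/\xi_\mu^4$, as their fourth moments are at most $Cm^2$. Given its value, the other variable must still fall in an interval of length $2r$, and Eq.~\eqref{eq:strip} follows.

The events $\mu\in\mathcal B$ can be strongly correlated. To use only their individual probabilities, I apply Grothendieck's theorem in its factorization form~\cite{pisier}. If a real matrix $M$ satisfies $\sum_\mu|(M\bv)_\mu|\le R\|\bv\|_\infty$ for all $\bv$, there is a probability vector $(\omega_\mu)$ such that
\[
\sum_\mu|t_\mu(M\bv)_\mu|\le2R\,\Bigl(\sum_\mu\omega_\mu t_\mu^2\Bigr)^{1/2}\|\bv\|_\infty
\]
for all real $(t_\mu)$ and $\bv$. Take the matrix in Eq.~\eqref{eq:l1}, which does not depend on $\bs$. Choose $t_\mu=1+\xi_\mu^2$ on $\mathcal B$ and $t_\mu=0$ elsewhere. By Eq.~\eqref{eq:strip},
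\[
\E\sum_\mu\omega_\mu t_\mu^2\le C\sqrt\kappa\,,\qquad\E|\mathcal B|\le C\sqrt\kappa\,p\,.
\]
Also, the set $J=\{k\in I:s_k=1\}$ has expected size at least $m/8$, so $|J|\ge m/16$ with probability at least $3/4$ for $m\ge m_0$. By Markov's inequality, there is a realization of $\bs$ for which
\begin{equation}
|J|\ge\frac m{16}\,,\qquad|\mathcal B|\le C\sqrt\kappa\,p\,,\qquad
N:=\max_{\bv\in[-1,1]^J}\sum_{\mu\in\mathcal B}|\bx^\mu\cdot\bv|\le C\kappa^{1/4}p\sqrt m\,.
\label{eq:left}
\end{equation}
Here vectors indexed by $J$ are extended by zero. I keep this $\bs$ fixed.

\subsection{Imaginary parts}

If $\mathcal B$ is empty there is nothing left to prove. Otherwise $N\ge|J|$, so that $\Lambda:=8N/|J|\ge8$. Set $\varepsilon_k=1$ outside $J$, and let $h_\mu'=\sum_{k\notin J}x_k^\mu s_k$.

The next step is a version of Bang's argument~\cite{bang} for bounded weights, in the spirit of~\cite{nazarov}. Let $\bb$ maximize
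\begin{equation}
\Phi(\bb)=\sum_{\mu\in\mathcal B}|h_\mu'+\bx^\mu\cdot\bb|-\Lambda|\bb|^2
\end{equation}
on $[-1,1]^J$. From $\Phi(\bb)\ge\Phi(0)$ one gets $|\bb|^2\le N/\Lambda=|J|/8$. So $J'=\{k\in J:|b_k|\le1/2\}$ has at least $|J|/2$ elements.

Given $\mu\in\mathcal B$, let $\bv$ be the restriction of $\bx^\mu/(2\Lambda)$ to $J'$. The points $\bb\pm\bv$ are in the cube. Compare the average of $\Phi(\bb\pm\bv)$ with $\Phi(\bb)$. The term $\mu$ gains at least $|J'|/(2\Lambda)-|h_\mu'+\bx^\mu\cdot\bb|$, the other terms of the sum do not decrease by convexity, and the penalty grows by $|J'|/(4\Lambda)$. The maximality of $\bb$ therefore gives
\begin{equation}
|h_\mu'+\bx^\mu\cdot\bb|\ge\frac{|J'|}{4\Lambda}\ge\frac{|J|^2}{64N}\qquad\text{for all }\mu\in\mathcal B\,.
\end{equation}

Finally, round $\bb$ to signs $\varepsilon_k$, $k\in J$. The rounding does not affect the real parts, so only the rows in $\mathcal B$ need to be protected, and Eq.~\eqref{eq:spencer} gives an error of at most $C\sqrt{|\mathcal B|}$. By Eq.~\eqref{eq:left}, every $\mu\in\mathcal B$ then satisfies
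\begin{equation}
\frac{|\bx^\mu\cdot(\bs\bm\varepsilon)|}{\sqrt m}\ge\frac c{\alpha\kappa^{1/4}}-C\alpha^{1/2}\kappa^{1/4}\,.
\end{equation}
If $\alpha\le c_2\kappa^{-1/3}$, the right-hand side is at least $(c/c_2-C\sqrt{c_2})\,\kappa^{1/12}$. For a small enough absolute constant $c_2$ this is at least $2\sqrt\kappa$. Thus Eq.~\eqref{eq:or} holds for all $\mu$, and Theorem~\ref{thm:three} is proved.

\section{Comparison with random inputs\label{sec:random}}

Theorems~\ref{thm:torus} and~\ref{thm:three} apply to every realization of random binary inputs, whatever their correlations. In the other direction, a standard first-moment argument shows that independence cannot help much. Fix $0<\kappa\le1/2$ and $\alpha\ge C\kappa^{-1}\log(1/\kappa)$, and take independent uniform binary inputs. I claim that, with probability tending to one as $m\to\infty$, no $\bw\in\T^m$ stores them.

By the central limit theorem, along any sequence of weight vectors the limit points of the law of $\bx\cdot\bw/\sqrt m$ are centered planar Gaussians of total variance one. Hence
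\[
\Prob\bigl(|\bx\cdot\bw|<\tfrac12\sqrt{\kappa m}\bigr)\ge c_3\kappa
\]
for large $m$, uniformly in $\bw\in\T^m$. Let $q=\lceil C_3/\kappa\rceil$. By the Chernoff bound, outside an event of probability at most $q^me^{-c_3\kappa p/8}\to0$, every $\bw'\in\T_q^m$ has at least $c_3\kappa p/2$ overlaps of modulus less than $\sqrt{\kappa m}/2$.

Any $\bw\in\T^m$ is within distance $\pi\sqrt m/q$ of such a $\bw'$. With probability tending to one, the input matrix has operator norm at most $3\sqrt p$. Then at most $36\pi^2p/(\kappa q^2)$ overlaps change by more than $\sqrt{\kappa m}/2$ in passing from $\bw'$ to $\bw$. For $C_3$ large this is less than $c_3\kappa p/2$, so $\bw$ violates a constraint, as claimed.

With continuous phases, the typical and the worst-case capacities for binary inputs are therefore both $\kappa^{-1+o(1)}$ as $\kappa\to0$. I do not know whether the logarithms in Eq.~\eqref{eq:capacity} can be removed, what the optimal exponent is for fixed $q\ge3$, or whether Theorem~\ref{thm:three} extends to complex inputs. All the results concern the volume~\eqref{eq:vol}, in which every input must fire. For the labelled volume $V'$ proposed in~\cite{pastore}, no guarantee can hold for arbitrary data, since the same input may appear with both labels.

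\end{document}
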